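# A Girsanov theorem for orthogonal drifts of infinite energy, with applications to mixed semimartingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=B+Z$, where $B$ is a Brownian motion and $Z$ is continuous and adapted. The law of $Y$ is absolutely continuous with respect to Wiener measure if $Z$ has finite energy. Cheridito found that the same holds if $Z$ is an independent fractional Brownian motion with Hurst parameter $H>3/4$. We show that neither Gaussianity nor independence is needed. It suffices that $Z$ be orthogonal to the stochastic integrals of $B$, and that its increments and their conditional expectations obey the bounds of a fractional Brownian motion in $L^p$, with $H>\max\{3/4,\,1/2+1/p\}$. This range is sharp. The method also gives a pathwise Feldman–Hájek criterion for compact adapted Volterra perturbations of Brownian motion. We then treat mixed semimartingales whose leading volatility is a bounded, nondegenerate, Lipschitz functional of the observed path. For $H>1/2$, we determine exactly which of them are semimartingales. If the correlated part of the other volatility is also a bounded Lipschitz functional and $|H-1/2|>1/4$, every bounded predictable choice of its remaining part leads to an equivalent law.

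## 1. Introduction

Consider a perturbation
$$Y_t=B_t+Z_t,\qquad t\in[0,1],$$
of a Brownian motion $B$ by a continuous adapted process $Z$. Suppose that $Z$ has finite energy, that is, $Z_t=\int_0^tu_s\,ds$ with $\int_0^1|u_s|^2ds<\infty$ almost surely. Girsanov's theorem then shows that the law of $Y$ is absolutely continuous with respect to Wiener measure $\mathsf W$ [14, Chapter 7].

Cheridito [5] reached the same conclusion for a process $Z$ that is not even of finite variation: an independent fractional Brownian motion (fBm) with $H>\frac34$. Chong, Delerue and Mies [8] showed that this phenomenon is fragile. Any positive correlation between $B$ and the Brownian motion driving the fBm destroys it, for every $H\ne\frac12$.

The statistical theory of [7, 8] concerns *mixed semimartingales*, in which both components have stochastic volatility. However, the semimartingale criteria, non-identifiability statements and lower bounds in these works are obtained in Gaussian submodels. With stochastic volatility, the two components are not Gaussian, and they can be dependent even when they are uncorrelated. This raises the question of what is responsible for Cheridito's phenomenon. Our answer is orthogonality, together with four moments.

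**Theorem 1.1.** *Let $B$ be a $d$-dimensional Brownian motion in a filtration $\mathbb F=(\mathcal F_t)$, and let $u$ be predictable with $\int_0^1|u_s|^2ds<\infty$ a.s. Let $Z$ be continuous and adapted with $Z_0=0$. Suppose that for some $p\in(2,\infty)$, $H\in(0,1)$ and all $0\le r\le s<t\le1$,*
$$\|Z_t-Z_s\|_{L^p}\le C(t-s)^H,\qquad \big\|\mathbb E[Z_t-Z_s\mid\mathcal F_r]\big\|_{L^p}\le C(t-s)(t-r)^{H-1}.\tag{1.1}$$
*Suppose also that*
$$\mathbb E\Big[Z_t\int_0^1h_s\cdot dB_s\Big]=0\quad\text{for all }t\text{ and all bounded predictable }h.\tag{1.2}$$
*If*
$$H>\max\Big\{\frac34,\ \frac12+\frac1p\Big\},\tag{1.3}$$
*then the law of $Y=B+\int_0^\cdot u_s\,ds+Z$ is absolutely continuous with respect to $\mathsf W$. In particular, $Y$ is a semimartingale in its own filtration.*

*For every pair $(p,H)$ violating (1.3), absolute continuity fails for some such $Z$ that is independent of $B$. Without (1.2), it can fail for every pair $(p,H)$.*

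The filtration is arbitrary and may carry jumps. The second bound in (1.1) allows the drift, as predicted from a time $\delta$ earlier, to blow up like $\delta^{H-1}$. Hypotheses of this form are familiar from stochastic sewing [13].

Condition (1.2) leaves room for arbitrary feedback from $B$ to the volatility of $Z$. For example, let $(B,B')$ be a Brownian motion and $Z_t=\int_0^tG(t,s)\,dB'_s$. The theorem applies whenever $G(t,\cdot)$ is predictable, $G(t,s)=\int_s^tk(r,s)\,dr$ and $\|k(r,s)\|_{L^4}\le C(r-s)^{H-3/2}$ with $H\in(\frac34,1)$.

The earlier forms of Cheridito's theorem that we know of concern Gaussian processes [1, 2, 3, 22], as do the recent refinements [4, 6]. In that setting, the Feldman–Hájek criterion is available in the forms given by Shepp [19] and Hitsuda [11]. Outside it, fourth powers are known to govern translations of i.i.d. sequences by independent symmetric variables [16, 17], and Shamov [18] relates general independent shifts to multiplicative chaos. These results require the shift to be independent of the noise.

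Our proof does not attempt to remove $Z$ by a change of measure. Instead, we change the law of $B$ so that its contribution to the covariance of $Y$ decreases, path by path, by exactly what $Z$ contributes. This correction is quadratic in $Z$, and so it can have finite energy when $Z$ does not. We construct it with the triangular factorization of Gohberg and Krein [10], the tool behind the Gaussian theory. The key observation is that this factorization preserves adaptedness. After the correction, every linear functional of $Y$ is the terminal value of a martingale with deterministic total quadratic variation, and is therefore Gaussian. This last fact is classical and also underlies the random rotations of [21].

Section 2 states the resulting pathwise Feldman–Hájek criterion and an entropy bound. Section 3 gives the consequences for mixed semimartingales. The proofs are in Sections 4–7.

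All filtrations satisfy the usual conditions. We write $\mathcal L(\cdot)$ for laws and $\mathrm{KL}$ for the Kullback–Leibler divergence. Constants $C$ may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

## 2. A pathwise Feldman–Hájek criterion

Let $W=(B,B')$ be an $\mathbb F$-Brownian motion in $\mathbb R^d\times\mathbb R^{d'}$, and let $\mathcal H=L^2([0,1];\mathbb R^d)$. On any $L^2$ space over $[0,1]$, let $P_t$ be multiplication by $\mathbf 1_{[0,t]}$. We use $\|\cdot\|$ for Hilbert and operator norms and $\|\cdot\|_q$ for the norm of the Schatten class $\mathcal S_q$. Thus $\mathcal S_2$ is the Hilbert–Schmidt class and $\|K\|_4^2=\|KK^*\|_2$.

A random $f\in\mathcal H$ is *adapted* if $P_tf$ is $\mathcal F_t$-measurable for all $t$. It then has a predictable version, and we write $\int f$ for the process $\int_0^\cdot f_s\,ds$.

A random bounded operator $G$ is called

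- *causal* if $P_tG=P_tGP_t$ for all $t$;
- *adapted* if $GP_tf$ is $\mathcal F_t$-measurable for all $t$ and all deterministic $f$;
- *admissible* if it is both causal and adapted.

For an integral operator with kernel $k(t,s)$, admissibility means that $k(t,s)=0$ for $s>t$ and that the column $k(\cdot,s)$ is known at time $s$.

If $G$ is admissible and $f$ is deterministic, then $G^*f$ is adapted. We may therefore define an adapted process $G\bullet W$ by
$$(G\bullet W)^i_t=\int_0^1\big(G^*(\mathbf 1_{[0,t]}e_i)\big)_s\cdot dW_s,\qquad i=1,\dots,d,$$
and likewise with $B$ or $B'$ in place of $W$. Consider
$$Y=B+\textstyle\int u+K\bullet B+K'\bullet B'.\tag{2.1}$$
We call the random operator
$$\mathcal C=(I+K)(I+K)^*+K'K'^*$$
the *pathwise covariance* of $Y$.

**Theorem 2.1.** *Let $u\in\mathcal H$ be adapted, and let $K$ and $K'$ be admissible and a.s. compact. If $\mathcal C-I\in\mathcal S_2$ a.s., then $\mathcal L(Y)\ll\mathsf W$. In particular, this holds if*
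$$K\in\mathcal S_2\quad\text{and}\quad K'\in\mathcal S_4\qquad\text{a.s.}$$

No moments are required. For deterministic $u,K,K'$, the condition $\mathcal C-I\in\mathcal S_2$ is the Feldman–Hájek condition and is also necessary. Girsanov's theorem covers the case $K,K'\in\mathcal S_2$. Thus the exponent $2$ can be raised to $4$ in the directions orthogonal to $B$.

**Theorem 2.2.** *Let $Y=B+K'\bullet B'$, where $K'$ is admissible and $\|K'\|_4\le\kappa$ a.s. for a constant $\kappa<1$. There is a probability $\mathbb Q\sim\mathbb P$ under which $Y$ has law $\mathsf W$, and*
$$\mathrm{KL}(\mathsf W\,\|\,\mathcal L(Y))\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\frac{\kappa^4}{4(1-\kappa^2)}.$$

If $K'$ is deterministic with $\|K'\|_4=\kappa$, the left-hand side is asymptotic to $\kappa^4/4$ as $\kappa\to0$. To leading order, no adapted kernel produces a larger divergence than a deterministic one.

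**Remark 2.3.** Compactness cannot be dropped from Theorem 2.1. Work on $[0,2]$ with independent scalar Brownian motions $B,B',B''$, and let $\tau=\inf\{t\ge\frac12:B''_t=0\}\wedge1$. Put $Y=B$ on $[0,1]$ and
$$Y_{1+t}=Y_1+B'_t-tB'_1+tB''_\tau,\qquad t\in[0,1].$$
Then $\mathcal C=I-(1-\tau)\,e\otimes e$ with $e=\mathbf 1_{(1,2]}$. This is an invertible perturbation of $I$ of rank at most one, and yet $\mathbb P(Y_2=Y_1)>0$.

## 3. Identifiability in mixed semimartingale models

Fix $H\in(0,1)\setminus\{\frac12\}$ and put
$$\beta=|H-\tfrac12|,\qquad g(t)=\frac{t^{H-1/2}}{\Gamma(H+\frac12)}\mathbf 1_{\{t>0\}}.$$
We consider the $d$-dimensional mixed semimartingale
$$Y_t=x_t+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dB_s+\int_0^tg(t-s)\rho_s\,dB_s+\int_0^t\phi(t-s)\eta_s\,dB'_s.\tag{3.1}$$
The kernel $\phi$ and two abbreviations $b,b'$ are defined by
$$(b,b',\phi)=(\sigma,\rho,g)\ \text{ if }H>\tfrac12,\qquad (b,b',\phi)=(\rho,\sigma,1)\ \text{ if }H<\tfrac12 .$$
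So $b$ is the volatility of the rougher component. The volatility of the smoother component has a correlated part $b'$ and a residual part $\eta$. When the rougher component has volatility of full rank, a predictable rotation of the driving Brownian motion gives this form.

Throughout, all coefficients are predictable, $\|a\|<\infty$ a.s., and $\sigma,\rho,\eta$ have a.s. bounded paths. The kernel in [8] may contain an additional $C^1$ term vanishing at zero. Such a term only changes $a$.

**Assumption (L).** There is an $\mathcal F_0$-measurable variable $\xi$ with values in a Polish space, and a finite Borel function $R=R(\xi)$, such that:

1. The continuous path $x$ is a Borel function of $\xi$.
2. We have $\sigma_s=\sigma(s,\xi,Y)$ and $\rho_s=\rho(s,\xi,Y)$ for Borel $\mathbb R^{d\times d}$-valued functionals bounded by $R$, and
$$|\sigma(s,\xi,y)-\sigma(s,\xi,\bar y)|+|\rho(s,\xi,y)-\rho(s,\xi,\bar y)|\le R\sup_{r\le s}|y_r-\bar y_r|.$$
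3. The matrix $b(s,\xi,y)$ is invertible, with inverse bounded by $R$.

No regularity in time is assumed, and (L) places no restriction on $\eta$. Given $a$ and $\eta$, equation (3.1) has a unique continuous solution.

**Theorem 3.1.** *Assume (L) and $H\in(0,\frac14)\cup(\frac34,1)$. Let $X$ solve (3.1) with $a=0$ and $\eta=0$. Then $\mathcal L(\xi,Y)\ll\mathcal L(\xi,X)$. If $\|a\|$ and $|\eta|$ are bounded by a constant, the two laws are equivalent.*

For constant coefficients with $b'=0$, this is the Riemann–Liouville version of the theorems of Cheridito [5] and van Zanten [22]. For $H<\frac14$, it shows that an orthogonal martingale with arbitrary bounded volatility can be added to a nondegenerate rough Volterra equation without changing the null sets of the solution.

Now let
$$\Theta=\int_0^1(|b'_s|^2+|\eta_s|^2)\,ds,$$
where $|\cdot|$ is the Frobenius norm. For $d=1$, this is the integrated volatility of the martingale component if $H<\frac12$, and that of the fractional component if $H>\frac12$.

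**Corollary 3.2.** *In the setting of Theorem 3.1, let $\|a\|$ and $|\eta|$ be bounded by a constant, with $\eta$ not a.e. zero. Let $Y^\theta$ solve (3.1) with $\theta\eta$ in place of $\eta$. For any $0\le\theta<\theta'$, no sequence of estimators based on $\xi$ and the whole observed path is consistent for $\Theta$ under both $Y^\theta$ and $Y^{\theta'}$.*

A Gaussian lower bound only excludes estimators that are consistent on a class containing Gaussian models. Corollary 3.2 applies within each stochastic volatility specification satisfying (L), even if everything but one scale factor is known.

Theorem 3.1 also has a positive consequence. Convergence in probability and stable convergence survive absolutely continuous changes of measure. Every such limit theorem for statistics of $X$ therefore holds for $Y$, however irregular $\eta$ may be.

**Theorem 3.3.** *Let $H\in(\frac12,1)$ and let $x$ be constant. Suppose that $\sigma$ satisfies (L) with trivial $\xi$, while $a,\rho,\eta$ satisfy only the standing assumptions. Let $X^0$ solve $X^0=x+\int_0^\cdot\sigma(s,X^0)\,dB_s$. The following are equivalent:*

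1. *$Y$ is a semimartingale in its own filtration.*
2. *$\mathcal L(Y)\ll\mathcal L(X^0)$.*
3. *$\rho=0$ and, if $H\le\frac34$, also $\eta=0$, up to $ds\otimes d\mathbb P$-null sets.*

**Remark 3.4 (Leverage and rough volatility).** Let $(B^0,B,B')$ be a three-dimensional Brownian motion. Suppose the martingale component is
$$\int_0^t\varsigma_s\,\big(r\,dB^0_s+\sqrt{1-r^2}\,dB_s\big),$$
where $|r|<1$ and $\varsigma$ is any positive continuous process adapted to $B^0$. Add $\xi=B^0$ to $\mathcal F_0$. Then $(B,B')$ remains a Brownian motion, and for $H>\frac12$, (L) holds with $x=r\int\varsigma\,dB^0$, $\sigma=\sqrt{1-r^2}\,\varsigma$ and $\rho=0$. For $H>\frac34$, Theorem 3.1 shows that $Y$ is a semimartingale for every $\eta$.

Some condition on $\sigma$ is unavoidable. If $\sigma=2+\tanh B'$, $a=\rho=0$ and $\eta=1$, the quadratic variation of $Y$ reveals $B'$. Then $Y$ generates the filtration of $(B,B')$, in which it is not a semimartingale.

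**Remark 3.5.** In Theorem 2.1, one cannot replace $\mathcal C$ by its mean. Take $Y_t=B_t+\epsilon\int_0^tg(t-s)\,dB_s$ with $H>\frac34$ and a symmetric $\mathcal F_0$-measurable sign $\epsilon$. Then $\mathbb E[\mathcal C]-I\in\mathcal S_2$, but $\mathcal L(Y)\not\ll\mathsf W$ by Theorem 3.3.

## 4. Proof of Theorems 2.1 and 2.2

We first record four elementary facts about an admissible operator $G$.

**(a)** The operator $GP_\tau$ is admissible for every stopping time $\tau$, and so is $AG$ for every deterministic causal $A$. The operator $GG^*$ is adapted, because causality gives
$$GG^*P_t=(GP_t)(GP_t)^*P_t.\tag{4.1}$$

**(b)** The operator norm and the Schatten norms of $GP_t$ are adapted, nondecreasing and left-continuous in $t$. Stopping when one of them exceeds a given level produces an admissible operator bounded by that level. On the event where $G$ already obeys the bound, the two operators agree, and so do their integrals by the locality of Itô integrals. Together with the Burkholder–Davis–Gundy (BDG) inequality and Kolmogorov's criterion, this shows that $G\bullet W$ has a continuous version.

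**(c)** If $G\in\mathcal S_2$ a.s., then $G\bullet W=\int G\dot W$ for an adapted element $G\dot W\in\mathcal H$. Indeed, for an orthonormal basis $(f_j)$, the series $\sum_jf_j\int_0^tG^*f_j\cdot dW$ defines an $\mathcal H$-valued continuous local martingale with scalar quadratic variation $\|GP_t\|_2^2$. Its terminal value is $G\dot W$. In particular, $\mathbb E\|G\dot W\|^2\le\mathbb E\|G\|_2^2$.

**(d)** The averaging operators $A_\varepsilon f(t)=\varepsilon^{-1}\int_{(t-\varepsilon)_+}^tf_s\,ds$ are causal Hilbert–Schmidt contractions and converge strongly to $I$. Hence $(I-A_\varepsilon)G\to0$ in norm if $G$ is compact, and in $\mathcal S_4$ if $G\in\mathcal S_4$.

We use the following theorem of Gohberg and Krein [10, Chapter IV]. If $S\in\mathcal S_2(\mathcal H)$ is self-adjoint and $I-S$ is positive and invertible, there is a unique causal $U\in\mathcal S_2$ such that
$$I-S=(I-U)(I-U)^*.\tag{4.2}$$
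Causal Hilbert–Schmidt operators are quasinilpotent, so $I-U$ has a causal inverse.

The map $U\mapsto S$ is continuous and injective. By the Lusin–Souslin theorem, $U=\mathcal U(S)$ is therefore a Borel function of $S$. The product formula for the Carleman determinant [20, Chapter 9] gives $\det_2(I-S)=\exp(-\|U\|_2^2)$. If $S$ has eigenvalues $s_j$ and $\|S\|<1$, it follows that
$$\|U\|_2^2=\sum_j\big(-\log(1-s_j)-s_j\big)\le\frac{\|S\|_2^2}{2(1-\|S\|)}.\tag{4.3}$$

**Lemma 4.1 (Adapted factorization).** *Let $M$ be admissible on $\mathcal H$ with a bounded causal inverse. Let $\Sigma$ be adapted, self-adjoint, positive and invertible, with $MM^*-\Sigma\in\mathcal S_2$. Put*
$$S=I-M^{-1}\Sigma(M^{-1})^*,\qquad \widetilde M=M(I-\mathcal U(S)).$$
*Then $\widetilde M$ is admissible and has a bounded causal inverse. Moreover, $\widetilde M\widetilde M^*=\Sigma$ and $M-\widetilde M\in\mathcal S_2$.*

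*Proof.* Only adaptedness needs an argument. Write $G_t=P_tGP_t$ and $U=\mathcal U(S)$. The map $G\mapsto G_t$ is multiplicative on causal operators. In particular, $(M^{-1})_t$ is the inverse of $M_t$ on $P_t\mathcal H$. Hence
$$S_t=P_t-(M^{-1})_t\,\Sigma_t\,(M^{-1})_t^*$$
is $\mathcal F_t$-measurable.

Compressing (4.2) gives $I-S_t=(I-U_t)(I-U_t)^*$. By uniqueness, $U_t=\mathcal U(S_t)$. Thus $\widetilde M_t=M_t(P_t-U_t)$ is $\mathcal F_t$-measurable.

Finally, causality gives $\Sigma P_t=\widetilde M\widetilde M^*P_t=(\widetilde MP_t)\widetilde M_t^*$. Inverting on $P_t\mathcal H$, we obtain
$$\widetilde MP_t=(\Sigma P_t)(\widetilde M_t^*)^{-1}P_t,$$
which is $\mathcal F_t$-measurable. ∎

The next lemma shows that the pathwise covariance determines the law if it depends on the path with a delay. Let $\xi$ be as in (L) and $t_j=j/n$. Consider a Borel family $L(\xi,y)$ of uniformly bounded causal operators on $\mathcal H$, indexed by continuous paths $y$ with $y_0=0$. We call it *delayed* if, for some $n$ and all $j<n$, the operator $L(\xi,y)P_{t_{j+1}}$ is measurable with respect to
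$$\mathcal E_j=\sigma(\xi,\ y|_{[0,t_j]}).$$
We usually suppress $\xi$ from the notation.

**Lemma 4.2.** *Let $L$ be delayed. Suppose that $Y=G\bullet W$, where $G$ is admissible and $GG^*=L(Y)L(Y)^*$. Then $\mathcal L(\xi,Y)$ is determined by $L$ and $\mathcal L(\xi)$. In particular, $GG^*=I$ implies $\mathcal L(Y)=\mathsf W$.*

*Proof.* For a step function $f$, put
$$\mathsf e_f(\xi,y)=\exp\Big(i\int f\cdot dy+\tfrac12\langle f,L(y)L(y)^*f\rangle\Big).$$
The martingale $\int_0^\cdot G^*f\cdot dW$ has terminal value $\int f\cdot dY$. Its total quadratic variation is $\langle f,L(Y)L(Y)^*f\rangle$, which is bounded. Hence $\mathbb E[\mathsf e_f(\xi,Y)\mid\mathcal F_0]=1$.

Let $\mu$ be the difference of two possible laws. We prove by induction on $j$ that
$$\int F\,\mathsf e_f\,d\mu=0\tag{4.4}$$
for all bounded $\mathcal E_j$-measurable $F$ and all step functions $f$ vanishing on $[0,t_j]$. The case $j=0$ has just been shown.

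Assume (4.4) for $j$. Let $f=f_1+f_2$, with $f_1$ supported in $(t_j,t_{j+1}]$ and $f_2$ in $(t_{j+1},1]$. By (4.1), $LL^*f_1$ is $\mathcal E_j$-measurable. The factor
$$\exp\big(\tfrac12\langle f_1,LL^*f_1\rangle+\langle f_2,LL^*f_1\rangle\big)$$
is therefore $\mathcal E_j$-measurable. It is also bounded away from zero and infinity, so it can be absorbed into $F$.

Thus the complex measure $\mathsf e_{f_2}\,d\mu$ annihilates all functions $F\exp(i\int f_1\cdot dy)$. These form a multiplicative class generating $\mathcal E_{j+1}$, which proves (4.4) for $j+1$. The case $j=n$ gives $\mu=0$. ∎

**The change of measure.** Let $M$ and $\widetilde M$ be as in Lemma 4.1, let $V=M-\widetilde M$, and consider
$$Y=M\bullet B+K'\bullet B'+\textstyle\int u,$$
where $K'$ is admissible and $u\in\mathcal H$ is adapted. Define
$$v=\widetilde M^{-1}(u+V\dot B),\qquad \tau_k=\inf\{t:\|P_tv\|\ge k\}\wedge1,\qquad v^k=P_{\tau_k}v.\tag{4.5}$$
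The element $v$ is adapted, since $P_tv=(\widetilde M^{-1})_tP_t(u+V\dot B)$. Put
$$B^k=B+\textstyle\int v^k,\qquad \displaystyle\frac{d\mathbb Q_k}{d\mathbb P}=\exp\Big(-\int_0^1v^k\cdot dB-\tfrac12\|v^k\|^2\Big).$$
By Girsanov's theorem, $(B^k,B')$ is an $\mathbb F$-Brownian motion under $\mathbb Q_k$. Since $\widetilde M\bullet B^k=M\bullet B-\int V\dot B+\int\widetilde Mv^k$, we have
$$Y=\widetilde M\bullet B^k+K'\bullet B'\quad\text{on }\{\|v\|<k\}.\tag{4.6}$$
Moreover, $Mv=u+V\dot B+Vv$. By causality of $M^{-1}$ and $V$,
$$v^k=P_{\tau_k}M^{-1}(u+V\dot B^k).\tag{4.7}$$

Suppose in addition that the divergences $\mathrm{KL}(\mathbb Q_k\|\mathbb P)=\frac12\mathbb E_{\mathbb Q_k}\|v^k\|^2$ are bounded in $k$. Then the densities are uniformly integrable, and we may take $k=\infty$. This gives a probability $\mathbb Q\sim\mathbb P$ that agrees with $\mathbb P$ on $\mathcal F_0$ and for which (4.6) holds a.s. Furthermore,
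$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\tfrac12\sup_k\mathbb E_{\mathbb Q_k}\|v^k\|^2,\qquad \mathrm{KL}(\mathbb P\|\mathbb Q)\le\tfrac12\mathbb E\|v\|^2.\tag{4.8}$$

*Proof of Theorem 2.1.* We first reduce to the case $\|K\|,\|K'\|\le\frac12$. By (d), we can choose $\varepsilon_j$ so that the stopping times
$$s_j=\inf\{t:\|(I-A_{\varepsilon_j})KP_t\|>2^{-j-1}\}\wedge1$$
satisfy $\mathbb P(s_j<1)\to0$. Put $\bar s_0=0$ and $\bar s_j=\max_{i\le j}s_i$. Almost surely, $\bar s_j=1$ for large $j$. The operator
$$K_1=\sum_{j\ge1}(I-A_{\varepsilon_j})K(P_{\bar s_j}-P_{\bar s_{j-1}})$$
is admissible and has norm at most $\frac12$. The difference $K-K_1$ is a.s. a finite sum of Hilbert–Schmidt operators. By (c), its contribution to $Y$ can be absorbed into $u$. We treat $K'$ in the same way. These replacements change $\mathcal C$ by an element of $\mathcal S_2$.

Now $M=I+K$ has a causal inverse. The operator $\Sigma=I-K'K'^*\ge\frac34I$ is adapted, and $MM^*-\Sigma=\mathcal C-I\in\mathcal S_2$. Lemma 4.1 gives $\widetilde M$ with $\widetilde M\widetilde M^*+K'K'^*=I$. By Lemma 4.2, the right-hand side of (4.6) has law $\mathsf W$ under $\mathbb Q_k\sim\mathbb P$. Hence $\mathsf W(E)=0$ implies $\mathbb P(Y\in E,\ \|v\|<k)=0$. Let $k\to\infty$. ∎

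*Proof of Theorem 2.2.* Take $M=I$, $u=0$ and $\Sigma=I-K'K'^*$. Then $S=K'K'^*$ and $\|S\|\le\|S\|_2\le\kappa^2$. By (4.3) and (4.7),
$$\mathbb E_{\mathbb Q_k}\|v^k\|^2\le\mathbb E_{\mathbb Q_k}\|V\|_2^2\le\frac{\kappa^4}{2(1-\kappa^2)}.$$
The claim follows from (4.8), Lemma 4.2 and the data processing inequality. ∎

The remaining absolute continuity results rest on the following estimate. Its constant does not depend on the length of the delay.

**Proposition 4.3.** *Let $L$ be delayed and causally invertible, with $\|L\|,\|L^{-1}\|\le R$. Let $X$ and $Y$ be continuous adapted processes satisfying*
$$X=L(X)\bullet B,\qquad Y=L(Y)\bullet B+(K_0+K_1)\bullet B'+\textstyle\int u.$$
*Suppose that $K_0,K_1$ are admissible, that $u$ is adapted, and that a.s.*
$$\|K_1\|_4\le\frac1{2R},\qquad \|K_0\|_2\le N,\qquad\|u\|\le N,$$
*where $R$ and $N$ are constants. Then both KL divergences between $\mathcal L(\xi,X)$ and $\mathcal L(\xi,Y)$ are bounded by a constant depending only on $R$ and $N$.*

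*Proof.* Apply Lemma 4.1 with $M=L(Y)$ and $\Sigma=MM^*-K_1K_1^*$. Here $\|S\|_2=\|M^{-1}K_1\|_4^2\le\frac14$. Thus $\Sigma$ is positive and invertible, and by (4.3),
$$\|V\|_2\le R,\qquad \|\widetilde M^{-1}\|^2=\|\Sigma^{-1}\|\le\tfrac43R^2.$$

Perform the change of measure with $K'=K_1$ and with $u+K_0\dot B'$ in place of $u$. Using (4.5) under $\mathbb P$ and (4.7) under $\mathbb Q_k$, we get
$$\mathbb E\|v\|^2\le4R^2(2N^2+R^2),\qquad \mathbb E_{\mathbb Q_k}\|v^k\|^2\le3R^2(2N^2+R^2).$$
So $\mathbb Q$ exists. Under $\mathbb Q$, the representation (4.6) has pathwise covariance $\Sigma+K_1K_1^*=L(Y)L(Y)^*$. By Lemma 4.2, the $\mathbb Q$-law of $(\xi,Y)$ equals the $\mathbb P$-law of $(\xi,X)$. We conclude by (4.8). ∎

## 5. Proof of Theorem 1.1

We may assume that $2<p\le4$ and $H>\frac12+\frac1p$. Let $\delta=2^{-n}$ and $D_i=((i-1)\delta,i\delta]$. For $1\le i\le2^n-2$, put
$$z_i=Z_{i\delta}-Z_{(i-1)\delta},\qquad z_{k,i}=\mathbb E[z_i\mid\mathcal F_{k\delta}].$$
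By (1.1),
$$\|z_{k,i}\|_{L^p}\lesssim\delta^H\big((i-k)\vee1\big)^{H-1},\qquad 0\le k\le i.\tag{5.1}$$
With $u^n_s=u_{s-2\delta}\mathbf 1_{\{s>2\delta\}}$, define
$$Y^n=B+\int\Big(u^n+\sum_i\delta^{-1}z_i\mathbf 1_{D_{i+2}}\Big).$$
Then $Y^n\to Y$ uniformly, a.s. We shall bound the laws of $Y^n$ uniformly in $n$.

### Step 1: Transfer to a Brownian filtration

Let $F$ be bounded and $\mathcal F_{(k-1)\delta}$-measurable. Let $\Psi$ be a bounded functional of the increments of $B$ on $D_k$. By Itô's representation theorem, $\Psi=\mathbb E\Psi+\int_{D_k}h\cdot dB$. Since (1.2) extends to square-integrable integrands,
$$\mathbb E[(z_{k,i}-z_{k-1,i})F\Psi]=\mathbb E\Big[z_i\int_{D_k}Fh\cdot dB\Big]=0.$$
Put $\chi_k=((z_{k,i})_i,\,P_{k\delta}u)$ for $0\le k\le2^n-2$. It follows that
$$\mathbb E\big[z_{k,i}-z_{k-1,i}\ \big|\ \chi_0,\dots,\chi_{k-1},\ B|_{[0,k\delta]}\big]=0.\tag{5.2}$$

Now take a new space carrying $B$ and an independent scalar Brownian motion $B'$, with the filtration they generate. By the transfer theorem [12, Theorem 6.10], we can recursively construct copies
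$$\chi_k=\psi_k\big(\chi_0,\dots,\chi_{k-1},\ B|_{[0,k\delta]},\ B'_{(k+1)\delta}-B'_{k\delta}\big),$$
with $\psi_k$ Borel, such that $(\chi_0,\dots,\chi_k,B|_{[0,k\delta]})$ has its original law. On both spaces, this vector is independent of the increments of $B$ after time $k\delta$. Hence the joint law of $B$ and all the $\chi_k$ is preserved, and so is the law of $Y^n$.

We work on the new space and keep the same notation. The variable $\chi_k$ is now known at time $(k+1)\delta$, so the drift of $Y^n$ is still adapted. By (5.2) and Itô's representation theorem, applied conditionally on the past at time $k\delta$,
$$z_{k,i}-z_{k-1,i}=\int_{D_{k+1}}\varphi_{k,i}(s)\,dB'_s,\qquad1\le k\le i,\tag{5.3}$$
for square-integrable predictable processes $\varphi_{k,i}$.

### Step 2: Decomposition into scales

For $0\le j\le n$, let
$$m_j=2^{n-j},\qquad \ell_j(i)=\lceil i/m_j\rceil,\qquad r_j(i)=(\ell_j(i)-2)_+\,m_j.$$
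Also put $\ell_{n+1}(i)=r_{n+1}(i)=i$. Since $\ell_{j-1}=\lceil\ell_j/2\rceil$, we have for $1\le j\le n$
$$(\ell_j(i)-4)m_j\le r_{j-1}(i)\le r_j(i),\qquad i-r_j(i)\ge i\wedge m_j.\tag{5.4}$$

For $1\le j\le n+1$, let $K_{j,\ell}$ be the integral operator whose kernel equals $\delta^{-1}\varphi_{k,i}(s)$ if
$$(t,s)\in D_{i+2}\times D_{k+1},\qquad \ell_j(i)=\ell,\qquad r_{j-1}(i)<k\le r_j(i),$$
and vanishes otherwise. This operator is admissible and Hilbert–Schmidt. By (5.3),
$$K_{j,\ell}\dot B'=\sum_{i:\,\ell_j(i)=\ell}\delta^{-1}\big(z_{r_j(i),i}-z_{r_{j-1}(i),i}\big)\mathbf 1_{D_{i+2}}.$$

If $j\le n$ and $\ell\le2$, the sum is zero. Otherwise, (5.1) and (5.4) show that each coefficient has $L^p$ norm at most $C2^{j(1-H)}$. The support has length at most $2^{1-j}$. Minkowski's inequality therefore gives $\mathbb E\|K_{j,\ell}\dot B'\|^p\lesssim2^{jp(1/2-H)}$. By Doob's inequality and the BDG inequality in Hilbert spaces [15],
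$$\mathbb E\|K_{j,\ell}\|_2^p\lesssim2^{jp(1/2-H)}.\tag{5.5}$$

Let $K_j=\sum_\ell K_{j,\ell}$, a sum of at most $2^j$ terms. The indices $k$ used by $K_{j,\ell}$ lie in $((\ell-4)m_j,(\ell-2)m_j]$ if $j\le n$, and in $\{\ell-1,\ell\}$ if $j=n+1$. So the operators with $\ell$ of a given parity have disjoint rows and disjoint columns. Since $2\le p\le4$,
$$\|K_j\|_4\le\|K_j\|_p\le2\Big(\sum_\ell\|K_{j,\ell}\|_2^p\Big)^{1/p}.$$
Together with (5.5), this yields, uniformly in $n$,
$$\big(\mathbb E\|K_j\|_4^p\big)^{1/p}\lesssim2^{-j(H-1/2-1/p)}.\tag{5.6}$$

### Step 3: Passage to the limit

For $1\le j_0\le n$, we have $Y^n=B+K\bullet B'+\int w$, where
$$K=\sum_{j>j_0}K_j,\qquad w=u^n+\sum_i\delta^{-1}z_{r_{j_0}(i),i}\mathbf 1_{D_{i+2}}.$$
By (5.1), (5.4) and $H>\frac12$,
$$\mathbb E\|w-u^n\|^2\lesssim\delta\sum_i(i\delta\wedge2^{-j_0})^{2H-2}\le C(j_0).$$
The variables $\|u^n\|$ are tight. Given $\varepsilon>0$, we can thus use (5.6) to choose first $j_0$ and then $N$ such that
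$$\mathbb P\big(\|K\|_4>\tfrac12\ \text{ or }\ \|w\|>N\big)\le\varepsilon\qquad\text{for all }n\ge j_0.$$

Stop $K$ and $w$ at these levels. The resulting process equals $Y^n$ with probability at least $1-\varepsilon$. By Proposition 4.3 with $L=I$, its law $\mu_n$ satisfies $\mathrm{KL}(\mu_n\|\mathsf W)\le C_N$.

The data processing inequality gives $\mu_n(O)\log(1/\mathsf W(O))\le C_N+\log2$. For every open set $O$ with $0<\mathsf W(O)<1$, we obtain
$$\mathbb P(Y\in O)\le\liminf_n\mathbb P(Y^n\in O)\le\varepsilon+\frac{C_N+\log2}{\log(1/\mathsf W(O))}.$$
By outer regularity, every $\mathsf W$-null set has $\mathcal L(Y)$-measure at most $\varepsilon$. Hence $\mathcal L(Y)\ll\mathsf W$. The semimartingale property follows because it is preserved under absolutely continuous changes of measure.

### Step 4: Sharpness

We take $u=0$ and $d=1$. In higher dimensions, it suffices to perturb one coordinate. Note that (1.1) becomes weaker as $H$ decreases.

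For $H\in(\frac12,1)$, the Gaussian processes $\int_0^tg(t-s)\,dB'_s$ and $\int_0^tg(t-s)\,dB_s$ satisfy (1.1) for all $p$, by Itô's isometry. We apply Theorem 3.3, whose proof does not use Theorem 1.1. The first process, with $H=\frac34$, shows that $H>\frac34$ is needed. The second shows that (1.2) is needed.

Finally, let $Z_t=10(t-\tau)_+^{1/2}$, where $\tau$ is standard exponential and independent of $B$. Use the filtration generated by $B$ and $\mathbf 1_{\{\tau\le t\}}$. Then (1.2) holds, and on $\{\tau<t\}$,
$$0\le Z_t-Z_s\le10\min\big\{(t-s)^{1/2},\ (t-s)(t-\tau)^{-1/2}\big\}.$$
On $\{\tau>r\}$, we also have $\mathbb E[Z_t-Z_s\mid\mathcal F_r]\le10(t-s)$. Integrating over $\tau$ gives (1.1) with $H=\frac12+\frac1p$, for every $p>2$.

For $0\le i<2^j$, let
$$f_{i,j}(s)=(s-i2^{-j})^{-1/2}\,\mathbf 1_{((i+1)2^{-j},1]}(s),$$
so that $\|f_{i,j}\|^2\le j\log2$. Gaussian tail bounds and the Borel–Cantelli lemma show that $\mathsf W$-a.e. path $y$ satisfies
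$$\max_i\Big|\int f_{i,j}\,dy\Big|\le2j\log2\quad\text{for all large }j.\tag{5.7}$$
On $\{\tau<1\}$, the choice $i=\lfloor2^j\tau\rfloor$ gives $\int f_{i,j}\,dZ\ge5\big(j\log2+\log(1-\tau)\big)$. So $B+Z$ violates (5.7) a.s. on this event. ∎

## 6. Proof of Theorem 3.1, Corollary 3.2 and Theorem 3.3

For $\alpha>0$, let
$$\mathcal I^\alpha f(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}f_s\,ds,$$
and let $\mathcal I^0=I$. The kernel of $(\mathcal I^\beta)^*\mathcal I^\beta$ is bounded by $C|s-r|^{2\beta-1}$. Hence
$$\mathcal I^\beta\in\mathcal S_4\qquad\text{if }\beta>\tfrac14.\tag{6.1}$$

We also use a standard maximal inequality. For $k\in\{1,g\}$, bounded predictable $h$ and $q>\max\{2,1/H\}$,
$$\mathbb E\sup_{r\le t}\Big|\int_0^rk(r-s)h_s\,dB_s\Big|^q\lesssim\int_0^t\mathbb E|h_s|^q\,ds.\tag{6.2}$$
For $k=g$, choose $\alpha\in(1/q,H)$ and write the process as $\mathcal I^\alpha$ applied to a stochastic convolution with kernel proportional to $t^{H-1/2-\alpha}$. The Hölder, BDG and Young inequalities then give (6.2).

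For constant $R$, existence and pathwise uniqueness for (3.1) follow from (6.2) by Picard iteration and Gronwall's lemma. The case of general $R(\xi)$ follows by conditioning.

*Proof of Theorem 3.1.* By conditioning on the events $\{k\le R(\xi)<k+1\}$, we may assume that $R$ is constant.

It is enough to prove the second assertion. Indeed, we can stop $a$ when $\|P_ta\|$ reaches $k$ and replace $\eta$ by $\eta\mathbf 1_{\{|\eta|\le k\}}$. With probability tending to one as $k\to\infty$, this does not change the input
$$Z_t=\int_0^ta_s\,ds+\int_0^t\phi(t-s)\eta_s\,dB'_s.$$
By (6.2) and Gronwall's lemma, two solutions agree until their inputs first differ. So we assume from now on that $\|a\|$ and $|\eta|$ are bounded by a constant.

Define delayed coefficients by
$$\sigma^n(s,\xi,y)=\sigma(s,\xi,y_{\cdot\wedge\lfloor ns\rfloor/n}),$$
and similarly $\rho^n$. Let $Y^n$ and $X^n$ solve (3.1) with these coefficients and with inputs $Z$ and $0$, respectively. If $\omega_Y$ is the modulus of continuity of $Y$, then
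$$|\sigma^n(s,\xi,Y^n)-\sigma(s,\xi,Y)|\le R\sup_{r\le s}|Y^n_r-Y_r|+R\big(2\wedge\omega_Y(1/n)\big),$$
and the same holds for $\rho$. By (6.2), Gronwall's lemma and dominated convergence, $Y^n\to Y$ uniformly in probability. Likewise $X^n\to X$.

Let $\gamma=(\frac12-H)_+$ and $\widehat Y^n=\mathcal I^\gamma(Y^n-x)$. We identify matrix-valued functions with multiplication operators. For both $H>\frac12$ and $H<\frac12$, the stochastic Fubini theorem gives
$$\widehat Y^n=(b^n+\mathcal I^\beta b'^n)\bullet B+(\mathcal I^\beta\eta)\bullet B'+\textstyle\int\mathcal I^\gamma a,\tag{6.3}$$
where $b^n$ and $b'^n$ are evaluated at $(\xi,Y^n)$. The process $\widehat X^n=\mathcal I^\gamma(X^n-x)$ satisfies the analogous equation without the last two terms.

On each space $C([0,t_j];\mathbb R^d)$, the map $\mathcal I^\gamma$ is continuous and injective, so it has a Borel left inverse. Hence $L^n=b^n+\mathcal I^\beta b'^n$ is a delayed function of $(\xi,\widehat Y^n)$.

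Write $L^n=(I+\mathcal I^\beta\vartheta)b^n$ with $\vartheta=b'^n(b^n)^{-1}$. Pointwise domination of kernels gives
$$\|(\mathcal I^\beta\vartheta)^k\|\le R^{2k}\|\mathcal I^{k\beta}\|\le\frac{R^{2k}}{\Gamma(1+k\beta)}.$$
The Neumann series converges. So $L^n$ has a causal inverse, and $\|L^n\|,\|(L^n)^{-1}\|\le R'$ for a constant $R'$ independent of $n$.

By (6.1) and fact (d), we can fix $\varepsilon>0$ such that $K_1=(I-A_\varepsilon)\mathcal I^\beta\eta$ satisfies $\|K_1\|_4\le1/(2R')$. The Hilbert–Schmidt norm of $K_0=A_\varepsilon\mathcal I^\beta\eta$ and the norm of $\mathcal I^\gamma a$ are bounded by constants.

Proposition 4.3 now bounds both divergences between $\mathcal L(\xi,\widehat Y^n)$ and $\mathcal L(\xi,\widehat X^n)$, uniformly in $n$. The same bounds hold for $\mathcal L(\xi,Y^n)$ and $\mathcal L(\xi,X^n)$. The KL divergence is jointly lower semicontinuous under weak convergence [9, Lemma 1.4.3]. Both divergences between $\mathcal L(\xi,Y)$ and $\mathcal L(\xi,X)$ are therefore finite, and the laws are equivalent. ∎

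*Proof of Corollary 3.2.* Let $\zeta=\int_0^1|\eta_s|^2ds$ and $z=\operatorname{ess\,sup}\zeta\in(0,\infty)$. Suppose that $\widehat\Theta_n$ is consistent under both models, and put
$$T_n(\xi,y)=\widehat\Theta_n(\xi,y)-\int_0^1|b'(s,\xi,y)|^2ds.$$
Then $T_n(\xi,Y^\theta)\to\theta^2\zeta$ and $T_n(\xi,Y^{\theta'})\to\theta'^2\zeta$ in probability. For $c\in(\theta^2z,\theta'^2z)$, it follows that
$$\mathbb P(T_n(\xi,Y^\theta)>c)\to0,\qquad\liminf_n\mathbb P(T_n(\xi,Y^{\theta'})>c)>0.$$
This contradicts the equivalence of the two laws. ∎

For Theorem 3.3 we need the following result, which does not require (L). It is proved in Section 7.

**Proposition 6.1.** *Let $H\in(\frac12,1)$ and let $x$ be constant. If the process (3.1) is a semimartingale in its own filtration, then $\rho\sigma^T=0$ a.e. If moreover $H\le\frac34$, then $\rho=0$ and $\eta=0$ a.e.*

*Proof of Theorem 3.3.* Since $\sigma$ is invertible, Proposition 6.1 shows that 1 implies 3.

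If $H>\frac34$, Theorem 3.1 shows that 3 implies 2. If $H\le\frac34$ and 3 holds, the model does not involve $H$, so Theorem 3.1 applies again.

Finally, $X^0$ is a martingale in its own filtration. Hence 2 implies 1. ∎

## 7. Proof of Proposition 6.1

We use lag-one autocovariances, as in [8], and combine them across scales in the critical case $H=\frac34$. Put
$$\lambda=\rho\sigma^T,\qquad\pi=\rho\rho^T+\eta\eta^T.$$
It suffices to prove the conclusions on the event $\Omega_R$ where $\|a\|$ and all volatility coefficients are bounded by $R$. On $\Omega_R$, the process $Y$ agrees with the process obtained by truncating the coefficients. We derive the estimates of Steps 1 and 2 for the truncated process. Their almost sure and in-probability consequences then hold for $Y$ on $\Omega_R$, and Step 3 uses nothing more.

### Step 1: Linear and quadratic functionals

Let $N^1=\int\sigma\,dB$ and $N^2=\int\rho\,dB+\int\eta\,dB'$. For a scalar step function $f$,
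$$Y(f):=\int f\,dY=\int fa\,ds+\int f\,dN^1+\int(\mathcal I^\beta)^*f\,dN^2.$$
The martingale part has quadratic variation at most $C\|f\|^2$. Hence
$$\mathbb P\big(|Y(f)|>C\|f\|(1+y)\big)\le Ce^{-y^2},\qquad y\ge0.\tag{7.1}$$

For a step kernel $\Phi(t,s)=\sum_if_i(t)f'_i(s)$, let $Q(\Phi)=\sum_iY(f_i)Y(f'_i)^T$. Let $[\Phi]$ be the corresponding sum of total quadratic covariations of the martingale parts. We claim that
$$\mathbb E\big|Q(\Phi)-[\Phi]\big|\lesssim\|\Phi\|_2.\tag{7.2}$$

The terms involving $a$ satisfy this bound by the Cauchy–Schwarz inequality. By Itô's formula, the other terms are iterated Itô integrals with respect to $N^1$ and $N^2$. Their integrands are the deterministic kernels of
$$\Phi,\qquad(\mathcal I^\beta)^*\Phi,\qquad\Phi\,\mathcal I^\beta,\qquad(\mathcal I^\beta)^*\Phi\,\mathcal I^\beta.$$
Each has $L^2$ norm at most $C\|\Phi\|_2$. Since $N^1$ and $N^2$ have bounded volatility, two applications of Itô's isometry prove (7.2).

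### Step 2: Autocovariances

Fix a dyadic interval $D$. Let $\Delta=2^{-j}$ and $D_i=((i-1)\Delta,i\Delta]$. All sums below run over the $i\ge1$ with $D_{i+1}\subset D$. Define
$$\Phi_j(t,s)=\sum_i\mathbf 1_{D_{i+1}}(t)\mathbf 1_{D_i}(s),\qquad h^j_t=Y(\Phi_j(t,\cdot)).$$
The process $h^j$ is simple and predictable in the filtration of $Y$, and
$$Q(\Phi_j)=\int_D dY_t\,(h^j_t)^T.$$

Let $\psi(y)=g(y)-g(y-1)$, and put
$$w_1(y)=\mathbf 1_{[0,1)}(y)\,\psi(y+1),\qquad w_2(y)=\psi(y)\psi(y+1).$$
A direct computation gives
$$[\Phi_j]=\Delta^\beta\int_0^1\sum_iw_1(i-s/\Delta)\,\lambda_s\,ds+\Delta^{2\beta}\int_0^1\sum_iw_2(i-s/\Delta)\,\pi_s\,ds.$$

Both $w_1$ and $w_2$ are bounded, nonnegative and $O(y^{2\beta-2})$, with integrals $c_1,c_2\in(0,\infty)$. The functions $s\mapsto\sum_iw_k(i-s/\Delta)$ are therefore uniformly bounded. Testing against continuous functions shows that they converge weak-$*$ to $c_k\mathbf 1_D$. Thus, a.s.,
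$$[\Phi_j]=\Delta^\beta\Big(c_1\int_D\lambda_s\,ds+o(1)\Big)+\Delta^{2\beta}\Big(c_2\int_D\pi_s\,ds+o(1)\Big).\tag{7.3}$$
The first term vanishes identically on paths where $\lambda=0$ a.e.

We also define
$$\overline\Phi_n=\sum_{j\le n}2^{j/2}\Phi_j,\qquad\bar h^n=\sum_{j\le n}2^{j/2}h^j.$$
For each $t$,
$$\|\Phi_j(t,\cdot)\|^2\le\Delta,\qquad\|\overline\Phi_n(t,\cdot)\|^2\le\sum_{j,k\le n}2^{-|j-k|/2}\le Cn.\tag{7.4}$$
In particular, $\mathbb E\|\bar h^n\|^2\lesssim n$. The processes $h^j$ and $\bar h^n$ are constant on the dyadic intervals of levels $j$ and $n$, respectively. By (7.1), a union bound and the Borel–Cantelli lemma, a.s. for all large $j$ and $n$,
$$\sup_t|h^j_t|\le C\sqrt{j\Delta},\qquad\sup_t|\bar h^n_t|\le Cn,\tag{7.5}$$
where $C$ does not depend on $D$.

### Step 3: Comparison with a semimartingale

Suppose that $Y=x+\overline M+F$ in its own filtration, where $\overline M$ is a continuous local martingale and $F$ is continuous and of finite variation. The fractional part of $Y$ is Hölder continuous of some order greater than $\frac12$. Hence $\langle\overline M\rangle=\int\sigma\sigma^T$.

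By (7.5) and Lenglart's inequality,
$$Q(\Phi_j)=O_{\mathbb P}(\sqrt{j\Delta}).$$
Compare this with (7.2)–(7.4). Since $\beta<\frac12$, we get $\int_D\lambda_s\,ds=0$ for every $D$, and so $\lambda=0$ a.e. If $\beta<\frac14$, the same comparison then gives $\pi=0$ a.e.

It remains to consider $\beta=\frac14$. Since $\lambda=0$, (7.2)–(7.4) give
$$\frac1n\int_DdY_t\,(\bar h^n_t)^T=\frac1nQ(\overline\Phi_n)\ \xrightarrow{\ \mathbb P\ }\ c_2\int_D\pi_s\,ds.$$
The contribution of $\overline M$ to the left-hand side is $O_{\mathbb P}(n^{-1/2})$.

Decompose $F=F^{\mathrm{ac}}+F^{\mathrm s}$ into its absolutely continuous and singular parts. Along a subsequence, the functions $\bar h^n/n$ are a.s. bounded and tend to zero in $L^2(dt)$. So the contribution of $F^{\mathrm{ac}}$ tends to zero as well. By (7.5), a.s. for all dyadic intervals $D$,
$$c_2\Big|\int_D\pi_s\,ds\Big|\le C\int_D|dF^{\mathrm s}|.$$
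Divide by the length of $D$ and let $D$ shrink to a point $t$. For Lebesgue-a.e. $t$, the left-hand side tends to $c_2|\pi_t|$ and the right-hand side tends to zero. Hence $\pi=0$ a.e., that is, $\rho=0$ and $\eta=0$ a.e. ∎
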